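# Nearly optimal iteration complexity of the alternating direction method of multipliers with a nonlinear substitution procedure for separable convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Tao and Yuan made the $m$-block alternating direction method of multipliers (ADMM) convergent by adding a linear substitution to each Gauss–Seidel sweep. We determine, up to logarithmic factors in $m$, the best worst-case complexity that any deterministic correction of this sweep can achieve. The objective functions are arbitrary convex functions, the subproblems are solved exactly, and the order of the blocks and the penalty $\beta$ are fixed. Let $R$ bound the sum of the initial errors in the terms $A_ix_i$, and let $D$ bound the initial error in the multiplier. We give a nonlinear substitution, with scalar parameters chosen from $\beta R/D$ and $m$, whose primal-dual gap over these radii after $N$ sweeps is
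$$O\Big(\frac{\sqrt{\log m}\,RD}{N}+\frac{\beta R^2\log m+D^2/\beta}{N^2}\Big).$$
In sufficiently high dimension, no deterministic method built on these sweeps can improve this bound except by the logarithms. In contrast, every constant-step substitution in the contraction framework of He, Tao and Yuan has worst-case error at least $\sqrt m\,RD/(15N)$ for large $N$, however its predictors are averaged. A version of our method that uses neither $R$ nor $D$ has gap $O((\beta R^2\log m+D^2/\beta)/N)$ at its last iterate.

**Keywords.** Convex programming, Alternating direction method of multipliers, Substitution, Iteration complexity, Lower bounds

## 1 Introduction

This paper concerns the separable convex program
$$\min\Big\{\theta(x)=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ Ax=\sum_{i=1}^mA_ix_i=b,\ \ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\}.\tag{1.1}$$
Here $m\ge2$, the functions $\theta_i:\mathbb R^{n_i}\to\mathbb R$ are convex, the sets $\mathcal X_i$ are nonempty, closed and convex, $A_i\in\mathbb R^{l\times n_i}$, and $b\in\mathbb R^l$.

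The basic operation of ADMM [8, 10] is a Gauss–Seidel pass over the augmented Lagrangian, which we call a *sweep*. For a penalty $\beta>0$ and an input $(y_2,\dots,y_m,\lambda)\in(\mathbb R^l)^m$, it computes, for $i=1,\dots,m$ in turn,
$$\tilde x_i\in\arg\min_{x_i\in\mathcal X_i}\Big\{\theta_i(x_i)-\lambda^TA_ix_i+\frac\beta2\Big\|\sum_{j<i}A_j\tilde x_j+A_ix_i+\sum_{j>i}y_j-b\Big\|^2\Big\}.\tag{1.2}$$
We assume throughout that these minima are attained for every input. This holds, for example, if each $A_i$ has full column rank.

For $m\ge3$, the direct extension of ADMM can diverge [6, 24]. He, Tao and Yuan [11, 12] kept the sweep and corrected its output by a substitution. The framework in [12] has one linear substitution for each positive definite matrix, and $O(1/N)$ estimates are proved there for a forward and a backward substitution.

These estimates deteriorate as the number of blocks grows. Suppose that a saddle point $(x^*,\lambda^*)$ and the starting point $(y^0,\lambda^0)$ satisfy
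$$\sum_{i=2}^m\|A_ix_i^*-y_i^0\|\le R,\qquad\|\lambda^*-\lambda^0\|\le D.$$
The estimate for the backward substitution [12, Theorem 6.9] then gives
$$O\big((m\beta R^2+D^2/\beta)/N\big),\tag{1.3}$$
which has order $\sqrt m\,RD/N$ for the best $\beta$. We ask whether this loss is caused by the sweep or by the substitution, and what the best substitution can achieve.

Our answer has three parts.

1. The order (1.3) cannot be improved, for large $N$, by any constant-step substitution satisfying the contraction condition of [12], however its predictors are averaged (Theorem 4.1).
2. A nonlinear substitution reduces $\sqrt m$ to $\sqrt{\log m}$ and removes $\beta$ from the leading term. With parameters chosen from $\beta R/D$ and $m$, its error is
$$O\Big(\frac{\sqrt{\log m}\,RD}{N}+\frac{\beta R^2\log m+D^2/\beta}{N^2}\Big)\tag{1.4}$$
(Theorem 6.2). The substitution costs $O(ml)$ operations per iteration. Without any tuning, it gives (1.3) with $\log m$ in place of $m$, at the last iterate (Theorem 6.1).
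3. Apart from the logarithms, all three terms of (1.4) are necessary for every deterministic method that accesses the problem through sweeps, provided $l\ge(m+4)(N+1)$ (Theorem 7.1).

The main new device is a *cut*. We find the block at which the running multiplier of the sweep has drifted farthest, remove one fifth of this drift, and repeat the rest of the sweep. The resulting descent inequality controls the largest drift with a constant independent of $m$.

Jacobian and product-space versions of ADMM [7, 22] are the usual deterministic alternatives, and [3] unifies several multi-block schemes through graph splitting. With uniform weights and a tuned penalty, the Jacobian and product-space analyses give the order $\sqrt m\,R_2D/N$, where $R_2$ is the Euclidean norm of the vector of block errors. Deterministic lower bounds of this order go back to Woodworth and Srebro [23]. The sum of the block errors is at most $\sqrt m\,R_2$, and at most $\sqrt s\,R_2$ if only $s$ blocks are in error, as happens for a sparse solution and a zero start. A weighted Jacobian method can exploit this if its weights are fitted to the individual errors, which our method does not need to know. Random selection of blocks [4, 9] is a different way to improve the dependence on $m$. It gives guarantees in expectation and lies outside the fixed-order model studied here.

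Several of our tools are known. We use dual averaging [20] with the $q$-norm potential of mirror descent [2, 18]. Non-Euclidean saddle point methods [5, 17] also obtain logarithmic factors, but their proximal steps in this geometry would couple the blocks and replace the subproblems (1.2).

Our primal extrapolation follows Nesterov's acceleration as applied to ADMM by Li and Lin [15]; see also [21]. In [15] the penalty in the subproblems grows, whereas ours stays fixed. Our dual extrapolation is related to the Bregman interpretation of acceleration in [14]. An $O(1/N^2)$ squared residual is also known from Halpern-type acceleration [13, 16], so the new feature of our residual estimate is its dependence on $m$. Our lower bound for general methods adapts the chain constructions of [1, 18, 19, 23]. For two blocks, a lower bound of order $1/N$ already appears in [15].

Section 2 fixes the notation, and Section 3 introduces the cut. Section 4 shows the limit of linear contraction substitutions. Section 5 presents and analyzes the algorithm, and Section 6 derives its complexity. Section 7 proves the general lower bound, and Section 8 concludes.

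## 2 Preliminaries

### 2.1 Measures of accuracy

Let $L(x,\lambda)=\theta(x)-\lambda^T(Ax-b)$, $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_m$ and $\mathcal W=\mathcal X\times\mathbb R^l$. For $\bar w=(\bar x,\bar\lambda)$ and $w=(x,\lambda)$ in $\mathcal W$, put
$$\mathcal G(\bar w,w)=L(\bar x,\lambda)-L(x,\bar\lambda).$$
This equals the variational inequality gap used in [12, (6.1)]. It is nonnegative when $w$ is a saddle point. For $R,D>0$, define
$$\operatorname{Gap}_{R,D}(\bar w)=\sup\Big\{\mathcal G(\bar w,w)\ \Big|\ w\in\mathcal W,\ \sum_{i=2}^m\|A_ix_i-y_i^0\|\le R,\ \|\lambda-\lambda^0\|\le D\Big\}.$$

If $x^*$ solves (1.1), we also use
$$\operatorname{Err}_D(\bar x)=\theta(\bar x)-\theta(x^*)+D\|A\bar x-b\|,$$
with the value $+\infty$ for $\bar x\notin\mathcal X$. If $\lambda^0=0$ and $\sum_{i\ge2}\|A_ix_i^*-y_i^0\|\le R$, then taking $x=x^*$ gives
$$\operatorname{Err}_D(\bar x)\le\operatorname{Gap}_{R,D}(\bar w).\tag{2.1}$$
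If there is a saddle point with $\|\lambda^*\|\le D/2$, then $\theta(\bar x)-\theta(x^*)\ge-\frac D2\|A\bar x-b\|$ on $\mathcal X$. In that case $\operatorname{Err}_D(\bar x)$ bounds both $|\theta(\bar x)-\theta(x^*)|$ and $\frac D2\|A\bar x-b\|$.

We prove upper bounds for $\operatorname{Gap}_{R,D}$ and lower bounds for $\operatorname{Err}_D$. An *$(R,D)$-instance* is a problem (1.1) with $A_i=I$ and $b=0$, started at $y^0=0$ and $\lambda^0=0$, which has a saddle point with $\sum_{i\ge2}\|x_i^*\|\le R$ and $\|\lambda^*\|\le D/2$.

### 2.2 The running multipliers of a sweep

Change the input of (1.2) by the invertible map
$$c_1=\lambda-\beta\Big(\sum_{j=2}^my_j-b\Big),\qquad c_i=\beta y_i\quad(i\ge2).$$
With $g_0=0$, the sweep becomes
$$\begin{aligned}
\tilde x_i&\in\arg\min_{x_i\in\mathcal X_i}\Big\{\theta_i(x_i)-\langle g_{i-1}+c_i,A_ix_i\rangle+\tfrac\beta2\|A_ix_i\|^2\Big\},\\
\tilde y_i&=A_i\tilde x_i,\qquad g_i=g_{i-1}+c_i-\beta\tilde y_i.
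\end{aligned}\tag{2.2}$$
We call the $g_i$ the *running multipliers*. The predictor $\tilde\lambda$ of [12] is $g_1$.

**Lemma 2.1.** *The output of (2.2) satisfies*
$$\theta_i(x_i)\ge\theta_i(\tilde x_i)+\langle g_i,A_ix_i-\tilde y_i\rangle\qquad\forall x_i\in\mathcal X_i.\tag{2.3}$$
*The outputs of any two sweeps satisfy $\langle g_i-g_i',\tilde y_i-\tilde y_i'\rangle\ge0$. If their inputs differ only in the component $c_{j+1}$, then $g_i=g_i'$ for $i\le j$, and $\|g_i-g_i'\|\le\|c_{j+1}-c_{j+1}'\|$ for $i>j$.*

*Proof.* Inequality (2.3) is the optimality condition of the subproblem. Adding two copies of it gives the second assertion. Since $g_i+\beta\tilde y_i=g_{i-1}+c_i$, it follows that
$$\|g_i-g_i'\|\le\|(g_{i-1}+c_i)-(g_{i-1}'+c_i')\|.$$
Induction on $i$ completes the proof. □

### 2.3 Some notations

For $S=(S_2,\dots,S_m)\in(\mathbb R^l)^{m-1}$, let $\|S\|_p$ be the $\ell_p$ norm of $(\|S_2\|,\dots,\|S_m\|)$. We use the convention $S_1=0$. Set
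$$q=2+2\ln(m-1),\qquad\Lambda=(q-1)(m-1)^{2/q}\le3\big(1+2\ln(m-1)\big),$$
and define
$$\Phi(S)=\frac{\|S\|_q^2}{12\Lambda}+\frac14\sum_{i=2}^m\|S_i-S_{i-1}\|^2,\qquad V(S)=\frac{\|S\|_\infty^2}{12}+\frac14\sum_{i=2}^m\|S_i-S_{i-1}\|^2.$$
We have $\nabla\Phi(0)=0$. For $S\ne0$, with $S_{m+1}=S_m$,
$$\nabla_i\Phi(S)=\frac1{6\Lambda}\Big(\frac{\|S_i\|}{\|S\|_q}\Big)^{q-2}S_i+\frac12(2S_i-S_{i-1}-S_{i+1}).\tag{2.4}$$

Primal distances will be measured by
$$\|y\|_P^2=\sum_{i=2}^m\Big\|\sum_{j=i}^my_j\Big\|^2,\qquad\nu(y)^2=\min_{y=y'+y''}\big\{3\Lambda\|y'\|_1^2+\|y''\|_P^2\big\}.$$
The first is the primal part of the norm used for the backward substitution in [12]. Clearly
$$\nu(y)^2\le\min\{3\Lambda\|y\|_1^2,\ \|y\|_P^2\}.\tag{2.5}$$

**Lemma 2.2.** *For all $S,d,y\in(\mathbb R^l)^{m-1}$,*
$$\Phi(S+d)\le\Phi(S)+\langle\nabla\Phi(S),d\rangle+V(d),\qquad|\langle S,y\rangle|\le2\sqrt{\Phi(S)}\,\nu(y).\tag{2.6}$$

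*Proof.* The function $\frac12\|S\|_q^2$ is continuously differentiable. At $S\ne0$, its second derivative in the direction $d$ is at most
$$(q-1)\|S\|_q^{2-q}\sum_i\|S_i\|^{q-2}\|d_i\|^2\le(q-1)\|d\|_q^2\le\Lambda\|d\|_\infty^2,$$
by Hölder's inequality. The other part of $\Phi$ is quadratic, so the first inequality follows.

For $y=y'+y''$, summation by parts gives
$$|\langle S,y\rangle|\le\|S\|_q\|y'\|_1+\Big(\sum_{i=2}^m\|S_i-S_{i-1}\|^2\Big)^{1/2}\|y''\|_P.$$
The Cauchy–Schwarz inequality now yields the second inequality. □

## 3 An ADMM procedure with a cut

### 3.1 The procedure

The procedure receives a point $(z_2,\dots,z_m,\mu)$ and two numbers $\xi,\eta\in(0,1]$. It also receives the input and output $(c^-,\tilde y^-,g^-)$ of an earlier sweep, or zeros if there is none. Put $\rho=\beta\xi/\eta$.

**(a) Input.** Set $v_1=\mu-\rho(\sum_{i\ge2}z_i-b)$, $v_i=\rho z_i$ for $i\ge2$, and
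$$c=(1-\eta)c^-+\beta(\eta-\xi)\tilde y^-+\eta v.\tag{3.1}$$

**(b) Sweep.** Run (2.2) with the input $c$. For $i=1,\dots,m$, form
$$h_i=g_i^-+\frac{g_i-g_i^-}\eta,\qquad\tilde z_i=\tilde y_i^-+\frac{\tilde y_i-\tilde y_i^-}\xi,\qquad d_i=h_i-h_1,\tag{3.2}$$
and let $r=\sum_{i=1}^m\tilde z_i-b$.

**(c) Cut.** Choose $j\in\{2,\dots,m\}$ maximizing $\|d_j\|$. If $j<m$, replace $c_{j+1}$ by $c_{j+1}-\eta d_j/5$, solve the subproblems $j+1,\dots,m$ again, and recompute (3.2) and $r$.

From now on, $c,\tilde x,\tilde y,g,h,\tilde z,d,r$ denote the final values.

*Remark 3.1.* The procedure costs at most two sweeps, both with the penalty $\beta$. If $\xi=\eta=1$, steps (a) and (b) are the prediction step of [12] at $(z,\mu)$. In general, the extrapolated vectors obey the recursion of a sweep with penalty $\rho$, as (3.4) below shows.

### 3.2 A descent inequality independent of $m$

**Theorem 3.2.** *The output of the procedure satisfies*
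$$E:=\sum_{i=2}^m\langle d_i,z_i-\tilde z_i\rangle+\langle r,\mu-h_1\rangle\ \ge\ \frac{V(d)}\rho+\frac\rho4\|r\|^2.\tag{3.3}$$

*Proof.* Let $e=d_j/5$ if $j<m$, and $e=0$ if $j=m$. Let $e_i=e$ for $i=j+1$ and $e_i=0$ otherwise, and put $h_0=0$. From (2.2), (3.2) and $\eta\rho=\beta\xi$, we obtain
$$\eta(h_i-h_{i-1}+\rho\tilde z_i)=c_i-(1-\eta)c_i^--\beta(\eta-\xi)\tilde y_i^-.$$
By (3.1) and step (c), this means
$$h_i=h_{i-1}+v_i-e_i-\rho\tilde z_i.\tag{3.4}$$
Consequently,
$$\rho(z_i-\tilde z_i)=d_i-d_{i-1}+e_i\quad(i\ge2),\qquad\mu-h_1=\rho r+d_m+e.\tag{3.5}$$

Insert (3.5) into $E$ and use
$$2\langle d_i,d_i-d_{i-1}+e_i\rangle=\|d_i\|^2-\|d_{i-1}-e_i\|^2+\|d_i-d_{i-1}+e_i\|^2.$$
Since $d_1=0$, the result is
$$\begin{aligned}
\rho E={}&\tfrac12\sum_{i=2}^m\|d_i-d_{i-1}+e_i\|^2+\tfrac12\|d_m+\rho r\|^2+\tfrac12\|\rho r\|^2\\
&+\langle d_j+\rho r,e\rangle-\tfrac12\|e\|^2.
\end{aligned}\tag{3.6}$$

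If $j=m$, then $e=0$ and $\|d\|_\infty=\|d_m\|$. In this case (3.3) follows from
$$\tfrac12\|d_m+\rho r\|^2+\tfrac14\|\rho r\|^2\ge\tfrac16\|d_m\|^2.$$

If $j<m$, we use
$$\langle\rho r,e\rangle\ge-\tfrac14\|\rho r\|^2-\|e\|^2,\qquad\tfrac12\|d_{j+1}-d_j+e\|^2\ge\tfrac14\|d_{j+1}-d_j\|^2-\tfrac12\|e\|^2.$$
Since $\langle d_j,e\rangle-2\|e\|^2=\frac3{25}\|d_j\|^2$, identity (3.6) gives
$$\rho E\ge\tfrac14\sum_{i=2}^m\|d_i-d_{i-1}\|^2+\tfrac14\|\rho r\|^2+\tfrac3{25}\|d_j\|^2.$$
By Lemma 2.1, the cut leaves $h_1,\dots,h_j$ unchanged and moves each later $h_i$ by at most $\|e\|$. The choice of $j$ therefore implies $\|d\|_\infty\le\frac65\|d_j\|$. Hence $\frac3{25}\|d_j\|^2\ge\frac1{12}\|d\|_\infty^2$, which proves (3.3). □

## 4 The motivation for a nonlinear substitution: the limit of contraction methods

In this section $l=1$, and we consider ordinary sweeps without a cut. For an input $u=(y_2,\dots,y_m,\lambda)$, write
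$$\tilde u=(\tilde y_2,\dots,\tilde y_m,g_1),\qquad p(u)=(d_2,\dots,d_m,r),$$
where $d_i=g_i-g_1$ and $r=A\tilde x-b$. The identities (3.5) and (3.6) hold with $\rho=\beta$ and $e=0$. They show that $u-\tilde u=Jp(u)$ for a matrix $J$ depending only on $m$ and $\beta$, and that
$$E(p):=p^TJp=\frac1{2\beta}\Big(\sum_{i=2}^m(d_i-d_{i-1})^2+(d_m+\beta r)^2+(\beta r)^2\Big).$$

After rescaling the variables, the framework [12, (4.4)] with a constant step is
$$u^{k+1}=u^k-Kp(u^k),\qquad K=K^T\succ0,\qquad p^TKp\le2E(p)\quad\forall p.\tag{4.1}$$
The last condition says that the quadratic form guaranteeing contraction in [12, (4.6)] is nonnegative. The constant-step forward and backward substitutions of [12] are both of this type.

**Theorem 4.1.** *Fix $m$, $\beta$ and $K$ as in (4.1), and let $R,D>0$. For every sufficiently large $N$ there is an $(R,D)$-instance, which is a linear program, such that every convex combination $\bar x$ of the first $N$ predictors $\tilde x^k$ satisfies*
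$$\operatorname{Err}_D(\bar x)\ge\frac1N\max\Big\{\frac{m\beta R^2}{21},\frac{D^2}{10\beta}\Big\}\ge\frac{\sqrt m\,RD}{15N}.$$

*Proof.* For two inputs, Lemma 2.1 gives
$$\langle p-p',\tilde u-\tilde u'\rangle=\sum_{i=1}^m\langle g_i-g_i',\tilde y_i-\tilde y_i'\rangle\ge0.$$
Thus $\langle p-p',u-u'\rangle\ge E(p-p')$, and $u\mapsto u-Kp(u)$ is nonexpansive in the $K^{-1}$-norm.

Suppose that some input $\hat u$ has predictor $\tilde u=0$ and residual $\hat p=\delta p_0$, where $p_0$ is fixed and $\delta>0$. Then $\hat u=J\hat p$. Comparing the orbits of $u^0=0$ and $\hat u$ gives
$$\|u^k\|_{K^{-1}}\le2\|\hat u\|_{K^{-1}}+k\|\hat p\|_K.$$
Also, $\|p(u^k)\|_K=\|u^{k+1}-u^k\|_{K^{-1}}\le\|u^1\|_{K^{-1}}=O(\delta)$. Since $\tilde u^k=u^k-Jp(u^k)$, we obtain
$$|\langle\hat p,\tilde u^k\rangle|\le2kE(\hat p)+C\delta^2,\tag{4.2}$$
where $C$ depends only on $m,\beta,K,p_0$. Condition (2.3) is sufficient for optimality in (2.2). Hence, to produce $\hat u$, it is enough to specify suitable $\tilde x$ and $g$ satisfying (2.3).

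In the two instances below, all blocks not mentioned have $\mathcal X_i=\{0\}$ and $\theta_i=0$.

*First instance.* Let $j=\lfloor m/2\rfloor+1$ and $\delta=m\beta R/(10N)$. Take
$$\mathcal X_1=\mathbb R,\quad\theta_1=0,\qquad\mathcal X_j=[0,R],\quad\theta_j(x_j)=-\delta x_j.$$
A saddle point has $x_j^*=R=-x_1^*$ and $\lambda^*=0$.

To define $\hat u$, take $\tilde x=0$ and let $g_i$ interpolate linearly between the values $0,-\delta,0$ at $i=1,j,m+1$. Then
$$2E(\hat p)=\frac{\delta^2}\beta\Big(\frac1{\lfloor m/2\rfloor}+\frac1{\lceil m/2\rceil}\Big)\le\frac{5\delta^2}{m\beta},\qquad\langle\hat p,\tilde u^k\rangle=-\delta\tilde x_j^k.$$
By (4.2), $\tilde x_j^k\le R/2+C\delta$ for $k\le N$. For large $N$, it follows that
$$\operatorname{Err}_D(\bar x)\ge\delta(R/2-C\delta)\ge\frac{m\beta R^2}{21N}.$$

*Second instance.* Let $\delta=D/(5\beta N)$, $\mathcal X_1=[0,\delta]$ and $\theta_1(x_1)=-Dx_1/2$. A saddle point is $x^*=0$, $\lambda^*=-D/2$.

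To define $\hat u$, take $\tilde x_1=\delta$ and $g=0$. Then $\hat p=(0,\dots,0,\delta)$ and $E(\hat p)=\beta\delta^2$. For large $N$ and $k\le N$, (4.2) gives
$$|g_1^k|\le2D/5+C\delta<D/2.$$
By (2.3), this forces $\tilde x_1^k=\delta$. Hence $\operatorname{Err}_D(\bar x)=D\delta/2=D^2/(10\beta N)$.

Choose the instance with the larger bound. The last inequality of the theorem follows by taking the geometric mean of the two bounds. □

The first instance shows where the factor $m$ comes from. A drift spread evenly along the sweep contributes only about $\|d\|_\infty^2/(m\beta)$ to $E$. The cut removes the factor $1/m$. To use this gain we need a smooth potential close to $\|\cdot\|_\infty^2$, which leads to $\Phi$.

## 5 Alternating direction method of multipliers with a nonlinear substitution

### 5.1 The algorithm

A *schedule* consists of two nondecreasing sequences $\{\sigma_k\}$ and $\{\tau_k\}$ with $\sigma_1=\tau_1=1$, such that
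$$\omega_k:=\sigma_k\tau_k\quad\text{and}\quad\Omega_k:=\omega_1+\dots+\omega_k\quad\text{satisfy}\quad\omega_k^2\le\Omega_k.$$
The simplest schedule is $\sigma_k=\tau_k=1$. For any schedule, set
$$\xi_k=\frac{\sigma_k\omega_k}{\Omega_k},\qquad\eta_k=\frac{\tau_k\omega_k}{\Omega_k},\qquad\alpha_k=\beta\sigma_k^2,\qquad\gamma_k=\frac{\tau_k^2}\beta.$$
Then $\xi_k,\eta_k\in(0,1]$ and $\xi_1=\eta_1=1$. With $\rho_k=\beta\xi_k/\eta_k$, we have
$$\alpha_k=\omega_k\rho_k,\qquad\gamma_k=\omega_k/\rho_k.\tag{5.1}$$

**Algorithm 1: ADMM with a nonlinear substitution.**

Choose $(y^0,\lambda^0)$ and a schedule. Set $S^0,s^0,c^0,\tilde x^0,\tilde y^0,g^0$ to zero. For $k=1,2,\dots$, perform the following steps.

**Step 1. Nonlinear substitution (correction step).** Set
$$z^k=y^0-\frac{\nabla\Phi(S^{k-1})}{\alpha_k},\qquad\mu^k=\lambda^0-\frac{s^{k-1}}{2\gamma_k}.\tag{5.2}$$

**Step 2. ADMM procedure with a cut (prediction step).** Apply the procedure of Section 3.1 to $(z^k,\mu^k)$, $(\xi_k,\eta_k)$ and $(c^{k-1},\tilde y^{k-1},g^{k-1})$. Give its final values the superscript $k$, and set
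$$S^k=S^{k-1}+\omega_kd^k,\qquad s^k=s^{k-1}+\omega_kr^k.$$

The output after $t$ iterations is $\bar w^t=(\bar x^t,\bar\lambda^t)$, where
$$\bar x^t=\frac1{\Omega_t}\sum_{k=1}^t\omega_k\Big(\tilde x^{k-1}+\frac{\tilde x^k-\tilde x^{k-1}}{\xi_k}\Big),\qquad\bar\lambda^t=\frac1{\Omega_t}\sum_{k=1}^t\omega_kh_1^k.\tag{5.3}$$

*Remark 5.1.* By (2.4), an iteration needs $O(ml)$ operations and storage, apart from the sweeps and the running sums in (5.3). No matrix is inverted. The first term of (2.4) directs the correction to the blocks with the largest accumulated drift.

### 5.2 Convergence analysis

The extrapolated pairs $(\tilde z_i^k,h_i^k)$ need not satisfy (2.3). The next lemma shows that a summed version of this inequality still holds.

**Lemma 5.2.** *The point $\bar x^t$ is a convex combination of $\tilde x^1,\dots,\tilde x^t$. For each $i$ and each $x_i\in\mathcal X_i$,*
$$\Omega_t\big(\theta_i(\bar x_i^t)-\theta_i(x_i)\big)\le\sum_{k=1}^t\omega_k\langle h_i^k,\tilde z_i^k-A_ix_i\rangle.\tag{5.4}$$

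*Proof.* Put $a_k=1/\xi_k-1$ and $a_k'=1/\eta_k-1$. These numbers are nonnegative and vanish for $k=1$. Let $P_k=\omega_k(1+a_k)=\Omega_k/\sigma_k$. For $k\ge2$, the inequalities $\sigma_k\ge\sigma_{k-1}\ge1$ give
$$\omega_ka_k=\frac{\Omega_{k-1}+\omega_k}{\sigma_k}-\omega_k\le P_{k-1}.$$
Hence, for every sequence $\{f_k\}$,
$$\sum_{k=1}^t\omega_k\big((1+a_k)f_k-a_kf_{k-1}\big)=\sum_{k=1}^t\pi_kf_k,\tag{5.5}$$
where $\pi_t=P_t$ and $\pi_k=P_k-\omega_{k+1}a_{k+1}\ge0$ for $k<t$. Taking $f_k\equiv1$ shows that $\sum_k\pi_k=\Omega_t$. Thus $\bar x^t=\sum_k\pi_k\tilde x^k/\Omega_t$ is a convex combination. The same argument gives (5.5) for $a_k'$, with weights $\pi_k'\ge0$.

Fix $i$ and $x_i$, put $y=A_ix_i$, and omit the index $i$ from $\tilde x^k,\tilde y^k,\tilde z^k,g^k,h^k$. Define
$$\Theta_k=\theta_i(\tilde x^k)-\theta_i(x_i),\qquad B_k=\langle g^k,\tilde y^k-y\rangle-\Theta_k.$$
By (2.3), $B_k\ge0$ for $k\ge1$.

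For $k\ge2$, let $\Delta y=\tilde y^k-\tilde y^{k-1}$ and $\Delta g=g^k-g^{k-1}$. Applying (2.3) to the two consecutive outputs gives
$$\langle g^{k-1},\Delta y\rangle\le\Theta_k-\Theta_{k-1}\le\langle g^k,\Delta y\rangle.$$
In particular, $\langle\Delta g,\Delta y\rangle\ge0$, and
$$\langle\Delta g,\tilde y^k-y\rangle=(\Theta_k+B_k)-(\Theta_{k-1}+B_{k-1})-\langle g^{k-1},\Delta y\rangle\ge B_k-B_{k-1}.$$

Since $h^k=g^k+a_k'\Delta g$ and $\tilde z^k=\tilde y^k+a_k\Delta y$, expanding the inner product yields
$$\langle h^k,\tilde z^k-y\rangle\ge\big((1+a_k)\Theta_k-a_k\Theta_{k-1}\big)+\big((1+a_k')B_k-a_k'B_{k-1}\big).$$
For $k=1$ this holds with equality. Multiply by $\omega_k$ and sum. By (5.5), the right-hand side becomes
$$\sum_k\pi_k\Theta_k+\sum_k\pi_k'B_k\ge\sum_k\pi_k\Theta_k.$$
Convexity of $\theta_i$ now gives (5.4). □

For $w=(x,\lambda)\in\mathcal W$, write $y=(A_2x_2,\dots,A_mx_m)$ and define
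$$\Gamma_t(w)=\alpha_t\,\nu(y-y^0)^2+\gamma_t\|\lambda-\lambda^0\|^2,\qquad\Psi_t=\frac{\Phi(S^t)}{\alpha_t}+\frac{\|s^t\|^2}{4\gamma_t}.$$

**Theorem 5.3.** *For every schedule and every $t\ge1$, the output of Algorithm 1 lies in $\mathcal W$ and satisfies*
$$\mathcal G(\bar w^t,w)\le\frac{\Gamma_t(w)}{\Omega_t}\qquad\forall w\in\mathcal W.\tag{5.6}$$
*If $w^*$ is a saddle point, then also $\Psi_t\le4\Gamma_t(w^*)$.*

*Proof.* Lemma 5.2 shows that $\bar w^t\in\mathcal W$. By (5.3), $\sum_k\omega_kr^k=\Omega_t(A\bar x^t-b)$. Summing (5.4) over $i$ therefore gives
$$\begin{aligned}
\Omega_t\mathcal G(\bar w^t,w)&\le\sum_{k=1}^t\omega_k\Big(\sum_{i=1}^m\langle h_i^k,\tilde z_i^k-A_ix_i\rangle-\langle\lambda,r^k\rangle+\langle h_1^k,Ax-b\rangle\Big)\\
&=\sum_{k=1}^t\omega_k\Big(\sum_{i=2}^m\langle d_i^k,\tilde z_i^k-y_i\rangle+\langle r^k,h_1^k-\lambda\rangle\Big)\\
&=\sum_{k=1}^t\omega_k\big(\langle d^k,z^k-y\rangle+\langle r^k,\mu^k-\lambda\rangle-E_k\big),
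\end{aligned}\tag{5.7}$$
where $E_k$ is the quantity $E$ in (3.3) at iteration $k$.

Put $\Psi_0=0$. The sequences $\alpha_k$ and $\gamma_k$ are nondecreasing. Using (2.6), (5.1), (5.2) and then Theorem 3.2, we obtain
$$\begin{aligned}
\Psi_k-\Psi_{k-1}&\le\omega_k\Big(\langle d^k,y^0-z^k\rangle+\langle r^k,\lambda^0-\mu^k\rangle+\frac{V(d^k)}{\rho_k}+\frac{\rho_k}4\|r^k\|^2\Big)\\
&\le\omega_k\big(\langle d^k,y^0-z^k\rangle+\langle r^k,\lambda^0-\mu^k\rangle+E_k\big).
\end{aligned}$$

Sum this over $k$ and add (5.7). The terms containing $z^k$, $\mu^k$ and $E_k$ cancel. By (2.6) and the Cauchy–Schwarz inequality,
$$\Omega_t\mathcal G(\bar w^t,w)+\Psi_t\le\langle S^t,y^0-y\rangle+\langle s^t,\lambda^0-\lambda\rangle\le2\sqrt{\Psi_t\Gamma_t(w)}.$$
The right-hand side is at most $\Psi_t+\Gamma_t(w)$, which proves (5.6). For $w=w^*$ we have $\mathcal G(\bar w^t,w^*)\ge0$, so the same inequality gives $\Psi_t\le4\Gamma_t(w^*)$. □

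## 6 Worst-case iteration complexity

### 6.1 Complexity in a nonergodic sense

The constant schedule requires no information about the problem.

**Theorem 6.1.** *Let $\sigma_k=\tau_k=1$. Then $\bar w^t=(\tilde x^t,g_1^t)$ is the last predictor, and for all $R,D>0$,*
$$\operatorname{Gap}_{R,D}(\tilde x^t,g_1^t)\le\frac{3\Lambda\beta R^2+D^2/\beta}t.\tag{6.1}$$
*If a saddle point satisfies $\sum_{i\ge2}\|A_ix_i^*-y_i^0\|\le R$ and $\|\lambda^*-\lambda^0\|\le D$, then*
$$\beta\|A\tilde x^t-b\|^2+\frac1{3\Lambda\beta}\max_i\|g_i^t-g_1^t\|^2\le\frac{16(3\Lambda\beta R^2+D^2/\beta)}{t^2}.\tag{6.2}$$

*Proof.* Here $\omega_k=1$ and $\xi_k=\eta_k=1/k$, so the sums defining $\bar w^t$, $S^t$ and $s^t$ telescope:
$$\bar w^t=(\tilde x^t,g_1^t),\qquad S_i^t=t(g_i^t-g_1^t),\qquad s^t=t(A\tilde x^t-b).$$
Both assertions follow from Theorem 5.3, (2.5) and $\Phi(S)\ge\|S\|_\infty^2/(12\Lambda)$. □

By (2.3), each $\tilde x_i^t$ is exactly optimal for its own multiplier $g_i^t$. Thus (6.2) bounds all the violations of the optimality conditions of (1.1).

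Using the other bound in (2.5), we also have
$$\mathcal G(\bar w^t,w)\le\frac{\beta\|y-y^0\|_P^2+\|\lambda-\lambda^0\|^2/\beta}t.$$
Hence, for the same number of sweeps, our estimate is never worse than four times the ergodic estimate [12, (6.19)] for the backward substitution.

### 6.2 Nearly optimal complexity for any fixed penalty

We now use the schedule to balance the two terms of (6.1). Set
$$X=\sqrt{3\Lambda\beta}\,R,\qquad Y=\frac D{\sqrt\beta},\qquad\kappa=\max\Big\{\frac XY,\frac YX\Big\},\qquad\omega_k=\min\Big\{\frac{k+1}2,\kappa\Big\},$$
and choose
$$(\sigma_k,\tau_k)=\begin{cases}(1,\omega_k),&X\ge Y,\\(\omega_k,1),&X<Y.\end{cases}\tag{6.3}$$

**Theorem 6.2.** *Let $\beta,R,D>0$ and $N\ge2$. With the schedule (6.3), the output of Algorithm 1 after $t=\lfloor N/2\rfloor$ iterations, and hence after at most $N$ sweeps, satisfies*
$$\operatorname{Gap}_{R,D}(\bar w^t)\le\max\Big\{\frac{14\sqrt\Lambda\,RD}N,\ \frac{96\Lambda\beta R^2}{N^2},\ \frac{32D^2}{\beta N^2}\Big\}.\tag{6.4}$$
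*If $X\ge Y$, then $\bar x^t=\tilde x^t$, so the primal output is nonergodic.*

*Proof.* Since $\omega_k/k$ is nonincreasing,
$$\Omega_k\ge\frac{(k+1)\omega_k}2\ge\omega_k^2.$$
Thus (6.3) is a schedule. Let $Z=\max\{X,Y\}$. On the set defining $\operatorname{Gap}_{R,D}$, we have $\Gamma_t(w)\le\sigma_t^2X^2+\tau_t^2Y^2\le2Z^2$. Theorem 5.3 gives
$$\operatorname{Gap}_{R,D}(\bar w^t)\le\frac{4Z^2}{(t+1)\omega_t}=\max\Big\{\frac{4XY}{t+1},\frac{8Z^2}{(t+1)^2}\Big\}.$$
Now (6.4) follows from $t+1\ge N/2$ and $8\sqrt3<14$.

If $\sigma_k\equiv1$, then $P_k=\Omega_k$ in the proof of Lemma 5.2. Hence $\pi_k=0$ for $k<t$, and $\bar x^t=\tilde x^t$. □

When the tolerance is given, the same complexity is available without knowing $R$.

**Corollary 6.3.** *Given $D,\epsilon>0$, let*
$$\kappa^2=\max\Big\{1,\frac{2D^2}{\beta\epsilon}\Big\},\qquad\sigma_k=\min\Big\{\frac{k+1}2,\kappa\Big\},\qquad\tau_k=\frac{k+1}{2\sigma_k}.$$
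*For every $R>0$, Algorithm 1 attains $\operatorname{Gap}_{R,D}(\bar w^t)\le\epsilon$ whenever $t\ge1$ and*
$$\frac{t+1}2\ge\max\Big\{\frac{\sqrt{12\Lambda}\,RD}\epsilon,\ R\sqrt{\frac{6\Lambda\beta}\epsilon},\ D\sqrt{\frac2{\beta\epsilon}}\Big\}.$$

*Proof.* Both sequences are nondecreasing and start at $1$. Also $\omega_k=(k+1)/2$ and $\Omega_k\ge\omega_k^2$, so they form a schedule. The condition on $t$ implies $\omega_t\ge\kappa$ and $\omega_t^2\ge6\Lambda\beta\kappa^2R^2/\epsilon$. By (5.6),
$$\operatorname{Gap}_{R,D}(\bar w^t)\le\frac{3\Lambda\beta\kappa^2R^2}{\omega_t^2}+\frac{D^2}{\beta\kappa^2}\le\epsilon.\qquad□$$

## 7 A lower bound for arbitrary substitutions

A *deterministic sweep method* knows $m,l,\beta,R,D,N$, the matrices $A_i$ and the vector $b$. It learns about $\theta_i$ and $\mathcal X_i$ only by calling (2.2), which returns all $\tilde x_i$ and $\theta_i(\tilde x_i)$. Each input, and the final output $\bar x$, may be an arbitrary function of the earlier answers. This model allows nonlinear corrections, adaptive steps, unlimited memory and unlimited computation between sweeps. It includes Algorithm 1 and both algorithms of [12] with penalty matrix $\beta I$.

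**Theorem 7.1.** *Let $m\ge2$, $N\ge1$, $\beta,R,D>0$ and $l\ge(m+4)(N+1)$. For every deterministic sweep method using at most $N$ sweeps, there is an $(R,D)$-instance on which its output satisfies*
$$\operatorname{Err}_D(\bar x)\ge\max\Big\{\frac{RD}{3N},\ \frac{\beta R^2}{128N^2},\ \frac{D^2}{128\beta N^2}\Big\}.\tag{7.1}$$

*Proof.* We may assume that exactly $N$ sweeps are used. We first reduce the claim to a statement about vectors with few nonzero coordinates, and then give one instance for each term.

*Step 1: Reduction.* Let $\mathbf e_1,\mathbf e_2,\dots$ be the unit vectors, and let $F_j=\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_j\}$, with $F_0=\{0\}$. Consider an $(R,D)$-instance in $\mathbb R^{n_0}$, where $2N<n_0\le4N+1$, with $\mathcal X_i=\{0\}$ and $\theta_i=0$ for $i\ge3$. Put
$$\Pi_i(\chi)=\arg\min_{x\in\mathcal X_i}\Big\{\theta_i(x)-\langle\chi,x\rangle+\tfrac\beta2\|x\|^2\Big\},$$
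and suppose that
$$\Pi_i(F_j)\subseteq F_{j+1}\qquad(i=1,2;\ \ 0\le j<2N).\tag{7.2}$$
Then a sweep whose input components lie in $F_{2k-2}$, with $k\le N$, has its output in $F_{2k}$.

For an $l\times n_0$ matrix $U$ with orthonormal columns, the sets $U\mathcal X_i$ and the functions $\theta_i(U^T\cdot)$ form an $(R,D)$-instance in $\mathbb R^l$. Its subproblem solutions are $U\Pi_i(U^T\chi)$.

We choose $U$ while the method runs. On receiving the $k$th input, choose columns $2k-1$ and $2k$ orthogonal to the previous columns and to all components of the first $k$ inputs. On receiving the final output, choose the remaining columns orthogonal to the previous columns and to all components of all inputs and of the output. The bound on $l$ makes these choices possible.

For the completed matrix, the $k$th input satisfies $U^Tc_i\in F_{2k-2}$. By (7.2), the $k$th answer depends only on the first $2k$ columns, so it can be given when it is requested. The final output satisfies $U^T\bar x_i\in F_{2N}$. Either its error is infinite, or it equals the error of $(U^T\bar x_i)_i$ in the original instance.

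It therefore suffices to construct instances satisfying (7.2), and to bound $\operatorname{Err}_D(\bar x)$ from below when $\bar x_i\in\mathcal X_i\cap F_{2N}$ for all $i$.

*Step 2: The term $RD/N$.* Let $n_0=2N+1$, $a=R/\sqrt{n_0}$ and $\theta_1=\theta_2=0$. Take
$$\begin{aligned}
\mathcal X_1&=\{\zeta\mid\zeta_1=-a,\ \ \zeta_{2j}=\zeta_{2j+1}\ (1\le j\le N)\},\\
\mathcal X_2&=\{\zeta\mid\zeta_{2j-1}=\zeta_{2j}\ (1\le j\le N)\}.
\end{aligned}$$
A saddle point is $x_2^*=a\mathbf 1=-x_1^*$, $\lambda^*=0$. The map $\Pi_i$ projects $\chi/\beta$ onto $\mathcal X_i$, so (7.2) holds.

For $\bar x_i\in\mathcal X_i\cap F_{2N}$, the alternating sum of the first $2N$ coordinates is $-a$ for $\bar x_1$ and $0$ for $\bar x_2$. Therefore
$$\operatorname{Err}_D(\bar x)=D\|\bar x_1+\bar x_2\|\ge\frac{Da}{\sqrt{2N}}\ge\frac{RD}{3N}.$$

*Step 3: The term $\beta R^2/N^2$.* Let $n=4N$, and let $T$ be the symmetric tridiagonal matrix defined by
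$$\zeta^TT\zeta=\sum_{j=1}^{n-1}(\zeta_j-\zeta_{j+1})^2+\zeta_n^2.$$
Put $M=T/4$ and $f=(n,n-1,\dots,1)^T$. Then
$$0\prec M\prec I,\qquad Tf=\mathbf e_1,\qquad T\mathbf 1=\mathbf e_n,\qquad\|f\|^2\le n^3/2=32N^3.$$

Take $n_0=n$, $a=R/\sqrt{32N^3}$, $\mathcal X_1=\mathcal X_2=\mathbb R^n$, $\theta_1=0$, and
$$\theta_2(\zeta)=\tfrac12(\zeta-af)^TQ(\zeta-af),\qquad Q=\beta\big((I-M)^{-1}-I\big)\succeq\beta M.$$
A saddle point is $x_2^*=af=-x_1^*$, $\lambda^*=0$. Condition (7.2) holds because
$$\Pi_1(\chi)=\frac\chi\beta,\qquad\Pi_2(\chi)=\frac{(I-M)\chi}\beta+\frac a4\mathbf e_1.$$

If $\bar x_2\in F_{2N}$, each of the last $2N$ squares in $(\bar x_2-af)^TT(\bar x_2-af)$ equals $a^2$. Hence
$$\operatorname{Err}_D(\bar x)\ge\theta_2(\bar x_2)\ge\frac\beta8\cdot2Na^2=\frac{\beta R^2}{128N^2}.$$

*Step 4: The term $D^2/(\beta N^2)$.* Keep $n,T,M,f$ from Step 3. Let $n_0=n+1$ and $a=D/(2\sqrt{32N^3})$, and write points as $(\zeta,\varphi)\in\mathbb R^n\times\mathbb R$. Take
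$$\begin{aligned}
\theta_1(\zeta,\varphi)&=af^T\zeta+\tfrac\beta2\zeta^T(M^{-1}-I)\zeta,&\mathcal X_1&=\Big\{(\zeta,\varphi)\ \Big|\ \mathbf 1^T\zeta=-\frac a{4\beta}\Big(1-\frac\varphi R\Big)\Big\},\\
\theta_2&=0,&\mathcal X_2&=\{0\}\times\mathbb R.
\end{aligned}$$
A saddle point is $x_1^*=(0,R)=-x_2^*$, $\lambda^*=(af,0)$. It has $\theta(x^*)=0$ and $\|\lambda^*\|\le D/2$.

Let $(\chi,0)\in F_j$ with $j<2N$. The unconstrained minimizer of the first subproblem is
$$\Big(\frac{T\chi-a\mathbf e_1}{4\beta},\,0\Big)\in F_{j+1}.$$
It belongs to $\mathcal X_1$, because $\mathbf 1^TT\chi=\chi_n=0$. Hence it equals $\Pi_1(\chi,0)$. Since $\Pi_2(\chi,0)=0$, condition (7.2) holds.

If $\bar x_i\in\mathcal X_i\cap F_{2N}$, then $\bar x_2=0$ and $\bar x_1=(\zeta,0)$, where $\mathbf 1^T\zeta=-a/(4\beta)$ and $\zeta$ has at most $2N$ nonzero entries. Thus
$$\operatorname{Err}_D(\bar x)\ge(D-a\|f\|)\|\zeta\|\ge\frac D2\cdot\frac a{4\beta\sqrt{2N}}=\frac{D^2}{128\beta N^2}.$$

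Choosing the instance with the largest bound proves (7.1). □

By (2.1), the upper bound (6.4) applies to the same instances and the same error. Up to absolute constants, its three terms exceed those of (7.1) by the factors $\sqrt\Lambda$, $\Lambda$ and $1$, respectively.

*Remark 7.2.* The leading term has the exact order in $m$ if $R$ instead bounds the $\ell_p$ norm of the block errors, for a fixed $p\in(1,2]$.

For the upper bound, take $q=p/(p-1)$ in the definitions of $\Lambda$ and $\Phi$, and use $\|y'\|_p$ in the definition of $\nu$. Lemma 2.2 remains valid by Hölder's inequality, and the subsequent proofs of the upper bounds are unchanged. The leading term of (6.4) becomes
$$14\sqrt{q-1}\,(m-1)^{1/q}RD/N.$$

For the lower bound, give all blocks $i\ge2$ the set $\mathcal X_2$ of Step 2. Take $a=(m-1)^{1/q}R/\sqrt{n_0}$ and $x_i^*=a\mathbf 1/(m-1)$ for $i\ge2$. Projection onto $\mathcal X_2$ preserves each $F_{2k}$, so Step 1 still applies. Step 2 then gives the lower bound $(m-1)^{1/q}RD/(3N)$.

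## 8 Conclusions

When the initial error is measured by the sum of the block errors, the polynomial dependence on $m$ in ADMM with a constant-step contraction substitution is caused by the substitution. The same subproblems, in the same order and with the same penalty, give a logarithmic dependence when combined with a cut and a nonlinear substitution. In high dimension, the resulting complexity is optimal among deterministic sweep methods up to logarithmic factors in $m$.

We have not determined whether these logarithmic factors are necessary. Our convergence statements concern the gap, the objective, feasibility and the optimality residual; convergence of the whole sequence to a single point is not claimed. The numerical performance of Algorithm 1 has not been tested.
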